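# The exact regularity needed for border analysis of two-source postnonlinear mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Border analysis removes the sensor nonlinearities of a postnonlinear mixture of bounded sources by straightening the support of the observations. Theis and Gruber justified it for analytic nonlinearities and mixing matrices that are not absolutely degenerate, and announced an extension of their separability result to $\mathcal C^1$-functions. We show that their border lemma already fails for $\mathcal C^\infty$-functions. For two sources and every invertible matrix without zero entries, we then determine which of six regularity classes, from analytic to continuous, make the lemma true. There are exactly four cases. When the product of the matrix entries is negative, they are distinguished by the action of a Hecke group on the normalized ratio of the source ranges, and the non-degenerate smooth counterexamples are precisely its cusps. We also show that, among non-degenerate matrices and under merely continuous nonlinearities, the border determines only one sign of the matrix. Finally, for suitable source ranges, uniqueness holds with arbitrarily poor stability.

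## 1 Introduction

In postnonlinear blind source separation one observes $\mathbf X=\mathbf f(\mathbf{AS})$, where $\mathbf f$ acts on each coordinate separately [16]. If two sources fill a rectangle, then $\mathbf{AS}$ fills a parallelogram. Babaie-Zadeh, Jutten and Nayebi [2] proposed to invert $\mathbf f$ by making the support a parallelogram again. Theis and Gruber [17, 18] proved that this determines analytic nonlinearities up to affine maps, provided that $\mathbf A$ has no zero entry and is not absolutely degenerate. They remark in [17] that $\mathcal C^1$-functions bring further indeterminacies, and leave that class for future work.

We settle this question for two sources and find the required regularity for every such parallelogram. Our results concern supports, so they also apply to dependent sources that fill a rectangle, as in bounded component analysis [7]. They do not contradict identifiability results that use the whole density of independent sources [1] or additional sensors [13].

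The proofs use circle dynamics. Following horizontal and vertical chords of a convex curve goes back to work on the wave equation [4, 11], where the alternative between rational and irrational rectangles first appears. The resulting map is now called the chess billiard, and its neutral orbits in the square are studied in [14]. We reduce our problem to Herman's circle maps with two slopes [10]. Their dynamical types and mode-locking intervals are studied in [5, 9, 19], and we claim no novelty for that picture. The idea of organizing such a family by a Fuchsian group is taken from [3]. Our contribution is the resulting classification for border analysis, with a counterexample matching each uniqueness statement.

Section 2 fixes notation and recalls the facts we cite. Section 3 contains the results and their proofs.

## 2 Basics

For $\mathbf A=(a_{ij})\in\mathrm{Gl}(2)$ put
$$P_{\mathbf A}=\mathbf A[0,1]^2,\qquad \Pi(\mathbf A)=a_{11}a_{12}a_{21}a_{22}.$$
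The source ranges are thus absorbed into the columns of $\mathbf A$. In the terminology of [17], $\mathbf A$ is *mixing* if $\Pi(\mathbf A)\ne0$. A mixing matrix is *absolutely degenerate* if $|a_{11}a_{22}|=|a_{12}a_{21}|$.

A *diagonal map* on a parallelogram $P$ is a map $\mathbf h=h_1\times h_2$, where $h_i$ is continuous and strictly monotone on the $i$-th projection of $P$. We use the classes
$$\mathcal C^\omega\subset\mathcal C^\infty\subset\mathcal C^1\subset\mathrm{Lip}\subset\mathrm{AC}\subset\mathcal C^0 .$$
In the first three we require $h_i'\neq0$ on the closed interval. The classes $\mathrm{Lip}$ and $\mathrm{AC}$ consist of the maps with bi-Lipschitz and absolutely continuous components, respectively.

**Definition 1.** *A diagonal map $\mathbf h$ on $P$ is* admissible *if $\mathbf h(P)$ is a parallelogram. For a class $\mathcal C$, we call $P$* $\mathcal C$-rigid *if every admissible map in $\mathcal C$ is affine.*

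Admissible maps preserve the sign of $\Pi$, because they preserve the way in which $P$ touches its bounding rectangle. If $\Pi=0$, the contact contains a segment. If $\Pi>0$, it consists of two opposite corners of the rectangle. If $\Pi<0$, it consists of the four vertices of $P$, one inside each side.

**Definition 2.** *For $\Pi(\mathbf A)<0$ let*
$$w=\frac{|\det\mathbf A|}{\sqrt{|\Pi(\mathbf A)|}},\qquad z=\sqrt{\left|\frac{a_{11}a_{21}}{a_{12}a_{22}}\right|}.$$
*The* Hecke group *$\Gamma_w$ is generated by $x\mapsto x+w$ and $x\mapsto-1/x$, acting on $\mathbb R\cup\{\infty\}$. Put*
$$Z_w=\Gamma_w\cdot0,\qquad M_w=\Gamma_w\cdot\{x: x^2-wx+1\le0\}.$$

We have $w\ge2$, with equality exactly for absolutely degenerate matrices. Rescaling the sources leaves $w$ unchanged and multiplies $z$ by the ratio of the two factors. The points of $Z_w$ are the *cusps*. Apart from $\infty$, they are the values of the finite continued fractions
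$$m_0w-\cfrac1{m_1w-\cfrac1{\ddots-\cfrac1{m_kw}}},\qquad m_j\in\mathbb Z .$$
Both $Z_w$ and $M_w$ are invariant under $x\mapsto-x$, hence under $x\mapsto1/x$.

The sets $Z_2$ and $M_2=\Gamma_2\cdot1$ partition $\mathbb Q\cup\{\infty\}$. Indeed, translating a fraction into $[-1,1]$ and inverting it lowers its denominator until $0$ or $\pm1$ is reached, and the parity of numerator plus denominator never changes.

Let $\Lambda_w$ be the limit set of $\Gamma_w$. It is perfect, it contains $Z_w$ as a dense subset, and $\Lambda_2=\mathbb R\cup\{\infty\}$. For $w>2$ it is a Cantor set whose gaps are the interiors of the intervals forming $M_w$ [8, Theorem A.2.2]. Its Hausdorff dimension $\delta(w)$ then lies in $(\frac12,1)$; see [15].

The following facts are standard; see [12, Section 11.1] and [10, Chapter VI].

**Lemma 3.** *Let $g$ be an increasing homeomorphism of $\mathbb R$ with $g(t+p)=g(t)+p$, and let $\alpha=\lim g^n(0)/(np)$ be its rotation number.*

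1. *The number $\alpha$ is a conjugacy invariant and depends continuously and monotonically on $g$. It equals an integer $m$ exactly when $g(t)=t+mp$ has a solution. If $\alpha$ is irrational, adding a nonzero constant to $g$ changes it.*
2. *(Denjoy) If $g$ is piecewise linear and $\alpha$ is irrational, then $g$ is topologically conjugate to a rotation on $\mathbb R/p\mathbb Z$.*
3. *(Denjoy–Koksma) Let $\alpha$ be irrational and $q$ the denominator of one of its convergents. If $\varphi$ has bounded variation on the circle and mean zero for the invariant measure, then $|\sum_{j=0}^{q-1}\varphi\circ g^j|\le\operatorname{Var}\varphi$.*

## 3 Limits of border analysis

Composing the sensor nonlinearity with a map that straightens the border gives an admissible map $\mathbf h$. If $\mathbf h$ is affine, a linear separation problem remains. Otherwise no linear stage separates the sources. For if one did, each $h_i(a_{i1}s_1+a_{i2}s_2)$ would be the sum of a function of $s_1$ and a function of $s_2$, which forces $h_i$ to be affine. So rigidity is exactly what border analysis needs.

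**Example 4.** The matrix
$$\mathbf A=\begin{pmatrix}3&1\\3&-2\end{pmatrix}$$
is mixing and not absolutely degenerate. Let $b\ne0$ be smooth with compact support in $(0,1)$ and $|b'|<1$. Let $\beta$ be the $3$-periodic function equal to $b(t)$ on $[0,1]$ and to $-2b(-t/2)$ on $[-2,0]$. Then
$$\mathbf h(x,y)=\big(x+\beta(x),\,y+\beta(y)\big)$$
is a smooth diagonal diffeomorphism that fixes the vertices of $P_{\mathbf A}$. It preserves the edges on $x-y=0$ and $x-y=3$ by periodicity. It preserves the other two because $\beta(-2t)=-2\beta(t)$ for $t\in[0,1]$. Hence $\mathbf h(P_{\mathbf A})=P_{\mathbf A}$, and Lemma 10 of [17] does not extend to $\mathcal C^\infty$.

In this example $z=w=3/\sqrt2$ is a cusp. The general picture is as follows.

**Theorem 5 (Regularity needed for border analysis).** *Every mixing $\mathbf A\in\mathrm{Gl}(2)$ belongs to exactly one of the following cases.*

| Case | Condition | $P_{\mathbf A}$ is rigid for | but not for |
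|---|---|---|---|
| (a) | $\Pi<0$, $w=2$, $z\in\mathbb Q$ | none of the classes | $\mathcal C^\omega$ |
| (b) | $\Pi<0$, $w>2$, $z\in Z_w$ | $\mathcal C^\omega$ | $\mathcal C^\infty$ |
| (c) | $\Pi>0$; or $\Pi<0$, $w>2$, $z\in M_w$ | $\mathcal C^1$ | $\mathrm{Lip}$ |
| (d) | $\Pi<0$, $z\notin Z_w\cup M_w$ | $\mathrm{AC}$ | $\mathcal C^0$ |

*In cases (a)–(c) the counterexample can be chosen to map $P_{\mathbf A}$ onto itself. In case (d) every non-affine admissible map has $h_1'=h_2'=0$ almost everywhere.*

Fix a matrix with $\Pi<0$ and $w>2$, and vary the ratio of the source ranges. By section 2, case (b) occurs for a countably infinite set of ratios, case (c) for almost all of them, and case (d) for a set of dimension $\delta(w)$. An absolutely degenerate matrix with irrational $z$ belongs to case (d). Excluding absolute degeneracy is therefore neither sufficient nor necessary for $\mathcal C^1$-rigidity.

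At the lowest regularity the matrix is lost as well.

**Theorem 6 (Continuous nonlinearities).** *Let $\mathbf A,\mathbf B\in\mathrm{Gl}(2)$ be mixing and not absolutely degenerate. There exist an invertible diagonal matrix $\mathbf L$ and a diagonal map $\mathbf h\in\mathcal C^0$ with $\mathbf h(P_{\mathbf A})=P_{\mathbf{BL}}$ if and only if $\Pi(\mathbf A)$ and $\Pi(\mathbf B)$ have the same sign.*

Even the most rigid case admits no general error bound. Write $d_H$ for the Hausdorff distance.

**Theorem 7 (Lower bound on stability).** *Let $w\ge2$, and let $\psi$ be a positive function with $\psi(\varepsilon)\to0$ as $\varepsilon\to0$. There exist a parallelogram $P$ in case (d) with this $w$, positive numbers $\varepsilon_k\to0$, and smooth diagonal diffeomorphisms $\mathbf h_k$ of $\mathbb R^2$ such that*
$$d_H(\mathbf h_k(P),P)\le\varepsilon_k,\qquad \inf_{\mathbf a\ \mathrm{affine}}\ \sup_P|\mathbf h_k-\mathbf a|\ge\psi(\varepsilon_k).$$
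*Moreover, $\mathbf h_k-\mathrm{id}$ and each of its derivatives tend uniformly to zero.*

We prepare the proofs with a normal form. Let $\Pi(\mathbf A)<0$. Changing the sign of a column translates $P_{\mathbf A}$, and scaling the rows is a linear diagonal map. So an affine diagonal map takes $P_{\mathbf A}$ to
$$P(\kappa,r)=\{(s+t,\ s-\kappa t):0\le s\le r,\ 0\le t\le1\},$$
where
$$\kappa=\left|\frac{a_{11}a_{22}}{a_{12}a_{21}}\right|,\qquad r=\left|\frac{a_{11}}{a_{12}}\right|,\qquad w=\frac{1+\kappa}{\sqrt\kappa},\qquad z=\frac r{\sqrt\kappa}.$$
If the column of positive slope is listed first, this map can be taken increasing in both coordinates. After composition with an affine diagonal map, every admissible map on $P(\kappa,r)$ is therefore an increasing map onto some $P(\tilde\kappa,\tilde r)$. Tildes will always refer to the target.

For $\kappa>0$ and any $r\in\mathbb R$, put $p=1+\kappa$. Define decreasing involutions $J,K$ of $\mathbb R$ by
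$$J(t)=\begin{cases}-\kappa t,&0\le t\le1,\\-t/\kappa,&-\kappa\le t\le0,\end{cases}\qquad J(t+p)=J(t)-p,\qquad K(t)=r+J(t-r).$$

**Definition 8.** *A* conjugacy *from $(\kappa,r)$ to $(\tilde\kappa,\tilde r)$ is an increasing homeomorphism $\eta$ of $\mathbb R$ with*
$$\eta(t+p)=\eta(t)+\tilde p,\qquad \eta\circ J=\tilde J\circ\eta,\qquad \eta\circ K=\tilde K\circ\eta .$$

The maps $J$, $J+p$, $K$, $K+p$ have the unique fixed points $0$, $1$, $r$, $r+1$. A conjugacy sends these to $0$, $1$, $\tilde r$, $\tilde r+1$. In particular, $r$ and $\tilde r$ have the same sign, and an affine conjugacy is the identity.

Put
$$F=K\circ J,\qquad g=r+1-J.$$
The map $g$ has slope $\kappa$ on $(0,1)$ and $1/\kappa$ on $(1,p)$. The identity $J(1-t)=-\kappa-J(t)$ gives
$$g\circ g=F+p. \tag{1}$$
Let $\rho_\kappa(r)$ be the rotation number of $F$, so that $g$ has rotation number $(\rho_\kappa(r)+1)/2$. Conjugacies preserve $\rho$, and $\rho_1(r)=r$. The function $\rho_\kappa$ is continuous and nondecreasing. Replacing $r$ by $r+p$ replaces $K$ by $K+2p$, so $\rho_\kappa(r+p)=\rho_\kappa(r)+2$ and $\rho_\kappa$ is onto.

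The theorems follow from five lemmas.

**Lemma 9.** *(i) For $r,\tilde r>0$, the increasing diagonal maps of $P(\kappa,r)$ onto $P(\tilde\kappa,\tilde r)$ are exactly the restrictions of the maps $\eta\times\eta$, with $\eta$ a conjugacy.*

*(ii) Apply one of the moves*
$$r\mapsto r\pm p,\qquad r\mapsto-r,\qquad r\mapsto\kappa/r\quad(r>0)$$
*to $(\kappa,r)$, and the corresponding move to $(\tilde\kappa,\tilde r)$. The conjugacies before and after the move are in bijection.*

*Both correspondences preserve each regularity class and the property of being affine.*

In terms of $z$, the moves are $z\mapsto z\pm w$, $z\mapsto-z$ and $z\mapsto1/z$. This is how the Hecke group enters.

**Lemma 10.** *Let $\rho_\kappa(r)$ be irrational. Then $(\kappa,r)$ is conjugate to every pair with the same value of $\rho$. Each conjugacy starting from $(\kappa,r)$ is the identity or has derivative zero almost everywhere.*

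**Lemma 11.** *With $z=r/\sqrt\kappa$, we have $\rho_\kappa(r)\in Z_2$ exactly when $z\in Z_w$, and $\rho_\kappa(r)\in M_2$ exactly when $z\in M_w$.*

**Lemma 12.** *Let $\kappa>1$.*

*(i) The pair $(\kappa,0)$ has a non-affine $\mathcal C^\infty$ conjugacy to itself. Every $\mathcal C^\omega$ conjugacy starting from it is the identity.*

*(ii) For $1\le r\le\kappa$, the pair $(\kappa,r)$ has a non-affine bi-Lipschitz conjugacy to itself. Every $\mathcal C^1$ conjugacy starting from it is the identity.*

*In both cases, for every $\tilde\kappa>1$ there is a conjugacy to some $(\tilde\kappa,\tilde r)$.*

**Lemma 13.** *A parallelogram with $\Pi>0$ is $\mathcal C^1$-rigid and has a non-affine bi-Lipschitz diagonal map onto itself. Any two such parallelograms are related by a diagonal map.*

*Proof of lemma 9.* (i) An increasing diagonal map onto $P(\tilde\kappa,\tilde r)$ sends the leftmost, highest, rightmost and lowest vertices to their counterparts. It therefore sends edges to corresponding edges. For $s\in[0,r]$ and $t\in[0,1]$ this reads
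$$\begin{aligned}h_1(s)&=h_2(s),& h_1(s+1)&=h_2(s-\kappa)+\tilde p,\\ h_2(-\kappa t)&=-\tilde\kappa h_1(t),& h_2(r-\kappa t)-\tilde r&=-\tilde\kappa\big(h_1(r+t)-\tilde r\big).\end{aligned}\tag{2}$$
By the first equation, $h_1$ on $[0,r+1]$ and $h_2$ on $[-\kappa,r]$ combine into one function $\eta$. By the second, $\eta$ extends uniquely to $\mathbb R$ with $\eta(t+p)=\eta(t)+\tilde p$.

The third equation says that $\eta\circ J=\tilde J\circ\eta$ on $[0,1]$. This extends to $[-\kappa,0]$ because $J$ and $\tilde J$ are involutions, and then to $\mathbb R$ by translation. The fourth gives the relation for $K$ in the same way. The translates of $(0,r+1)$ and $(-\kappa,r)$ by $p\mathbb Z$ cover $\mathbb R$, so $\eta$ is as regular as $\mathbf h$, and is affine if $\mathbf h$ is.

Conversely, a conjugacy satisfies (2). The plane homeomorphism $\eta\times\eta$ then maps one border onto the other, and hence one parallelogram onto the other.

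(ii) For the first move keep $\eta$. For the second use $t\mapsto\eta(t+r)-\tilde r$: shifting the origin to $r$ turns $K$ into $J$, and turns $J$ into the involution $K$ of the pair $(\kappa,-r)$. For the third, the map
$$\Phi(x,y)=(1-y/r,\ \kappa x/r-\kappa)$$
takes $P(\kappa,r)$ onto $P(\kappa,\kappa/r)$. The assignment $\mathbf h\mapsto\tilde\Phi\circ\mathbf h\circ\Phi^{-1}$ preserves increasing diagonal maps and their regularity, so (i) applies. □

*Proof of lemma 10.* Write $\rho=\rho_\kappa(r)$. Denjoy's theorem gives an increasing homeomorphism $\theta$ with
$$\theta(0)=0,\qquad\theta(t+p)=\theta(t)+2,\qquad\theta\circ g=\theta+\rho+1 .$$
By (1), $\theta\circ F=\theta+2\rho$. Since $J\circ F=F^{-1}\circ J$, the map $j=\theta\circ J\circ\theta^{-1}$ satisfies
$$j(0)=0,\qquad j(x+2)=j(x)-2,\qquad j(x+2\rho)=j(x)-2\rho.$$
By density $j(x)=-x$. Then $K=F\circ J$ becomes $x\mapsto2\rho-x$, so $\theta$ is a conjugacy to $(1,\rho)$. For another pair with the same $\rho$, the map $\tilde\theta^{-1}\circ\theta$ proves the first claim.

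Now let $\eta$ be any conjugacy to a pair $(\tilde\kappa,\tilde r)$. The map $\tilde\theta\circ\eta\circ\theta^{-1}$ fixes $0$ and commutes with the translations by $2$ and $2\rho$, so it is the identity. Thus $\eta=\tilde\theta^{-1}\circ\theta$ and $\eta\circ g=\tilde g\circ\eta$. If $\tilde\kappa=\kappa$, lemma 3(1) gives $\tilde r=r$, and $\eta$ is the identity.

Suppose $\tilde\kappa\ne\kappa$. We use a parity argument familiar from cylinder flows [6]. On $\mathbb R/p\mathbb Z$ let $\varphi=1$ on $[0,1)$ and $\varphi=-1$ on $[1,p)$. Its variation is $4$, and its invariant mean is zero because $\theta(1)=1$.

Let $q$ run through the odd denominators of the convergents of $(\rho+1)/2$. There are infinitely many, since consecutive denominators are coprime. The sum $S_q=\sum_{j<q}\varphi\circ g^j$ takes odd values, so lemma 3(3) gives
$$1\le|S_q|\le4 .$$
The circle maps $g^q$ have slopes $\kappa^{S_q}$ and are therefore uniformly bi-Lipschitz. They converge uniformly to the identity, because the corresponding rotations do.

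It follows that $u\circ g^q\to u$ in Lebesgue measure for every measurable real function $u$. This is clear for continuous $u$. The general case follows from Lusin's theorem, since the bi-Lipschitz bound controls the preimage of the exceptional set.

Let $D$ be the set on which $\eta'$ exists and is finite and positive. Take $u=\log\eta'$ on $D$ and $u=0$ elsewhere. Since $\tilde\varphi\circ\eta=\varphi$, differentiating $\eta\circ g^q=\tilde g^q\circ\eta$ shows, for all but countably many $t\in D$, that $g^q(t)\in D$ and
$$|u(g^q(t))-u(t)|=|S_q(t)|\,|\log(\tilde\kappa/\kappa)|\ge|\log(\tilde\kappa/\kappa)|>0 .$$
Hence $D$ is a null set. A monotone function has a finite derivative almost everywhere, so $\eta'=0$ almost everywhere. □

*Proof of lemma 11.* Write $\rho=\rho_\kappa$. The move $r\mapsto-r$ exchanges $J$ and $K$ up to a translation, so $\rho(-r)=-\rho(r)$. For $r>0$ we have
$$F(t)=r+J(J(t)-r)>t+r,$$
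and hence $\rho(r)>0$. Thus $\rho^{-1}(0)=\{0\}$.

Next, $\rho(r)=1$ holds exactly when $g(t)=t+p$ has a solution. The values of $g(t)-t$ fill the closed interval between $r+1$ and $r+\kappa$. So $\rho^{-1}(1)$ is the closed interval between $1$ and $\kappa$. In terms of $z$ this is $\{z^2-wz+1\le0\}$.

We claim that $\rho(\kappa/r)=1/\rho(r)$ for $r>0$. If $x=\rho(r)$ is irrational, then $(\kappa,r)$ is conjugate to $(1,x)$ by lemma 10. By lemma 9, $(\kappa,\kappa/r)$ is conjugate to $(1,1/x)$, which proves the claim. If $x$ is rational, choose irrational $x_\pm$ with $0<x_-<x<x_+$, and $r_\pm$ with $\rho(r_\pm)=x_\pm$. Then $0<r_-<r<r_+$, and monotonicity gives
$$1/x_+\le\rho(\kappa/r)\le1/x_-.$$
Letting $x_\pm\to x$ proves the claim.

The function $R(z)=\rho(\sqrt\kappa\,z)$, with $R(\infty)=\infty$, therefore satisfies
$$R(z+w)=R(z)+2,\qquad R(-1/z)=-1/R(z).$$
So it intertwines each word in the generators of $\Gamma_w$ with the same word in those of $\Gamma_2$. Together with the preimages of $0$ and $1$ found above, this proves the lemma. □

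*Proof of lemma 12.* Every conjugacy satisfies
$$\eta(-\kappa t)=-\tilde\kappa\,\eta(t)\qquad(0\le t\le1).\tag{3}$$
If $\eta\in\mathcal C^1$, differentiating at $0$ gives $\tilde\kappa=\kappa$.

(i) Here $K=J$. By (3) and translation, every increasing homeomorphism of $[0,1]$ extends to a conjugacy from $(\kappa,0)$ to $(\tilde\kappa,0)$. If $\tilde\kappa=\kappa$ and we start from a smooth diffeomorphism that is the identity near $0$ and $1$, the extension is smooth.

For analytic $\eta$ we argue as in [2, 17]. Equation (3) gives $(-\kappa)^m\eta^{(m)}(0)=-\kappa\,\eta^{(m)}(0)$. Since $\kappa>1$, only the derivative of order $m=1$ can be nonzero, and $\eta$ is linear.

(ii) Put $G=F-p$. By (1), $G$ is the second iterate of the increasing map $g-p$, so both have the same fixed points. The periodic function $g(t)-t-p$ increases strictly from $r-\kappa\le0$ to $r-1\ge0$ on $[0,1]$, and decreases strictly on $[1,p]$. Hence $G$ has one or two fixed points per period, and every forward orbit converges to a fixed point.

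Let $\eta\in\mathcal C^1$. Then $\tilde\kappa=\kappa$, and $\eta$ maps the linear pieces of $J$ and $K$ to pieces of $\tilde J$ and $\tilde K$ with the same slopes. Differentiating the conjugacy relations gives $\eta'\circ J=\eta'\circ K=\eta'$. So $\eta'$ is continuous, $p$-periodic and $G$-invariant. It takes at most two values and is therefore constant.

It remains to construct conjugacies. Up to translation by $p\mathbb Z$, the complement of the fixed set of $G$ has a component $U\ni1$ if $r>1$, a component $V\ni p$ if $r<\kappa$, and no others. We have
$$G=K\circ(J+p)=(K+p)\circ(J+2p).$$
Each of these four involutions conjugates $G$ to $G^{-1}$ and so permutes the components.

The involution $J+p$ fixes $1$ and thus preserves $U$. So does $K=G\circ(J+p)$. With $U_0=[1,r]$, the interval $[1,G(1)]=U_0\cup K(U_0)$ is a fundamental interval for $G$ on $U$. Hence the images of $U_0$ under the dihedral group $\langle J+p,K\rangle$ tile $U$, with one tile for each group element. Likewise, the images of $V_0=[r+1,p]$ under $\langle K+p,J+2p\rangle$ tile $V$.

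Translate these tiles by $p\mathbb Z$. The break points of $J$ and $K$ are $0,1,r,r+1$ modulo $p$, and each is an endpoint of a tile or a fixed point of $G$. Consequently $J$ and $K$ map tiles affinely onto tiles.

Given $\tilde\kappa>1$, choose $\tilde r$ to be the left endpoint, the right endpoint or an interior point of $[1,\tilde\kappa]$, according to the position of $r$ in $[1,\kappa]$. Take increasing homeomorphisms $U_0\to\tilde U_0$ and $V_0\to\tilde V_0$ for those components that are present. Extend them by the dihedral groups, which is consistent because the endpoints are fixed by corresponding involutions. Then extend by translation, and to the fixed points by monotonicity. The result is a conjugacy.

If the two pairs coincide, this conjugacy maps every tile to itself, by an affine conjugate of one of the initial maps. Affine conjugation preserves bi-Lipschitz constants. Non-affine bi-Lipschitz initial maps thus give a non-affine bi-Lipschitz conjugacy. □

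*Proof of lemma 13.* After a reflection in an axis, if needed, and a translation,
$$P=\{(x,y):0\le x\le c,\ l(x)\le y\le u(x)\}.$$
Here $l,u$ are increasing piecewise linear homeomorphisms onto the same interval, with $l<u$ on $(0,c)$. The map $G=u^{-1}\circ l$ satisfies $G(x)<x$ on $(0,c)$. An increasing diagonal map takes $P$ onto another such set $\tilde P$ exactly when
$$h_1\circ G=\tilde G\circ h_1,\qquad h_2=\tilde u\circ h_1\circ u^{-1}.$$
Every increasing homeomorphism between fundamental intervals of $G$ and $\tilde G$ extends to such an $h_1$. This proves the last claim.

For $\tilde P=P$, choose a subinterval of a fundamental interval that misses the orbits of the finitely many break points of $G$. All iterates of $G$ and $G^{-1}$ are affine on it. A nontrivial bi-Lipschitz homeomorphism supported there extends to a non-affine bi-Lipschitz $h_1$, and then $h_2$ is bi-Lipschitz too.

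Finally, let $\mathbf h\in\mathcal C^1$ be admissible. It maps vertices to vertices and edges to edges. Along each edge, $h_2'(y)/h_1'(x)$ equals the ratio of the new slope to the old one. By continuity this quotient is constant on all of $\partial P$. Comparing the border points $(x,l(x))$ and $(G(x),l(x))$ gives $h_1'\circ G=h_1'$. Since $G^n(x)\to0$ for $x<c$, the derivative $h_1'$ is constant, and hence so is $h_2'$. □

*Proof of theorem 5.* Lemma 13 covers $\Pi>0$, so let $\Pi<0$. Exchanging the columns inverts $\kappa$ and $z$ and preserves the conditions in the table. We may thus assume $P_{\mathbf A}=P(\kappa,r)$ with $\kappa\ge1$. By lemma 11, $Z_w$ and $M_w$ are disjoint, so exactly one case applies. By lemma 9(i) it suffices to study conjugacies.

In case (a), $\kappa=1$ and $r=m/k$ with positive integers $m,k$. For $0<\varepsilon<1/(\pi k)$, the map $\eta(t)=t+\varepsilon\sin(\pi kt)$ is an analytic conjugacy from $(1,r)$ to itself. This extends the example in [17].

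In case (b), finitely many moves take $r$ to $0$. No passage through $\infty$ is needed, since we can stop at the first visit to $0$. In case (c), finitely many moves take $r$ into $[1,\kappa]$, because $M_w$ contains neither $0$ nor $\infty$. Lemmas 9(ii) and 12 give the assertions in both cases.

In case (d), $\rho_\kappa(r)$ is irrational by lemma 11. Choose $\tilde\kappa\ne\kappa$ and $\tilde r$ with $\rho_{\tilde\kappa}(\tilde r)=\rho_\kappa(r)$. Lemma 10 provides a conjugacy, which is not the identity because $\tilde p\ne p$. The same lemma shows that every non-affine conjugacy has derivative zero almost everywhere. Being strictly increasing, it cannot be absolutely continuous. □

*Proof of theorem 6.* The condition is necessary because diagonal maps and column scalings preserve the sign of $\Pi$. For positive sign it is sufficient by lemma 13.

For negative sign, order the columns so that $\mathbf A$ and $\mathbf B$ have parameters $\kappa,\tilde\kappa>1$. There is a conjugacy $\eta$ from $(\kappa,r)$ to some $(\tilde\kappa,\tilde r)$. If $\rho_\kappa(r)$ is irrational, this follows from lemma 10 and the surjectivity of $\rho_{\tilde\kappa}$. Otherwise, reduce $r$ by moves as above, apply the last statement of lemma 12, and undo the moves. Since $\tilde r=\eta(r)>0$, the set $P(\tilde\kappa,\tilde r)$ is an affine diagonal image of $P_{\mathbf{BL}}$ for a suitable $\mathbf L$. □

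*Proof of theorem 7.* Fix $\kappa$ with $(1+\kappa)/\sqrt\kappa=w$. Write $P_r=P(\kappa,r)$ and
$$X=\{r>0:r/\sqrt\kappa\in\Lambda_w\}.$$
Let $k\ge1$, and let $c>0$ with $c/\sqrt\kappa\in Z_w$. By theorem 5 and lemma 9 there is a non-affine smooth conjugacy $\eta$ from $(\kappa,c)$ to itself. The equations (2) are preserved under convex combinations, and $\eta-\mathrm{id}$ is periodic. After averaging $\eta$ with the identity, we may therefore assume $\|\eta-\mathrm{id}\|_{\mathcal C^k}\le1/k$.

The map $\mathbf h=\eta\times\eta$ is $2$-Lipschitz and preserves $P_c$. Since $d_H(P_r,P_c)\le\sqrt2\,|r-c|$, we get
$$d_H(\mathbf h(P_r),P_r)\le5|r-c| .$$
There are three collinear interior points of $P_c$ on which $\mathbf h$ agrees with no affine map. They lie in $P_r$ for all $r$ near $c$. For these $r$, the distance on $P_r$ from $\mathbf h$ to the affine maps is at least some $d>0$ independent of $r$.

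Choose $0<\varepsilon<1/k$ with $\psi(\varepsilon)\le d$. Both inequalities of the theorem then hold for $\mathbf h$, $\varepsilon$ and all $r$ in a neighbourhood of $c$. The union $O_k$ of these neighbourhoods over all $c$ meets $X$ in a dense open subset. The space $X$ is locally compact and has no isolated points, and only countably many of its points lie outside case (d). By Baire's theorem, $X\cap\bigcap_kO_k$ contains a point $r$ in case (d). Take $P=P_r$. □

## 4 Conclusion

For two sources and a mixing matrix, the border lemma of [17] extends to $\mathcal C^1$-functions except at the cusps of a Hecke group and at the rational absolutely degenerate shapes. At the non-degenerate cusps it holds for analytic functions and fails for smooth ones. It fails for bi-Lipschitz functions for almost every matrix, and for continuous functions for every mixing matrix. These counterexamples preserve the rectangular support of the sources; we do not claim that they preserve independence. They show that, in these cases, any proof or algorithm for separation has to use more than the support.
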